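# Necessary and Sufficient Conditions for Value Fitting without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the optimal action-value function of a discounted, finite action Markovian Decision Problem from independent transitions, one per base point. A given finite function class contains this function but need not be closed under the Bellman operator. Prior knowledge of the dynamics is an arbitrary family of transition kernels.

For finite state spaces we show that a weak form of Bellman completeness is necessary and sufficient. If any estimator succeeds with $N$ samples, then a small set of weight functions must correlate with the Bellman residuals, and a weighted residual estimator succeeds with a number of samples cubic in $N$ and logarithmic in the number of states. For general state spaces, when the kernel may depend on a fixed label carried by the state, we determine the minimax error. With completeness it is given by a coverage modulus of the family, and without completeness by the same modulus of the family's convex hull.

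The necessity result and the convex hull lower bound assume that the kernels share a common component and that rewards may be sufficiently noisy. The constant in the latter depends on the weight of that component. The upper bounds need neither assumption. All results concern sample size, not computation.

## 1. Introduction

This paper asks what must be assumed of a large Markovian Decision Problem (MDP) before its optimal value function can be fitted from samples.

Szepesvári and Munos (2005) proved finite time bounds for sampling based fitted value iteration under two hypotheses. The first is *coverage*: relative to the sampling distribution, either the transition probabilities have bounded densities (their Assumption A1) or the future state distributions do (their Assumption A2). The second, now called *Bellman completeness*, requires the function class to be almost closed under the Bellman operator. Regression has no such requirement. There it is enough that the class contains the target, which is called *realizability*.

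If two independent next states can be drawn from the same state-action pair, the squared Bellman residual can be estimated directly and completeness is dispensable (Baird, 1995). The question is therefore most pressing with one next state per base point, as in recorded data. Chen and Jiang (2019) conjectured that coverage and realizability are then insufficient. Foster et al. (2022) proved this for coverage of type A2. Under coverage of type A1, Xie and Jiang (2021) showed that realizability does suffice. Other positive results assume a second function class, which contains Bellman backups (Antos et al., 2008) or density ratios (Xie & Jiang, 2020; Uehara et al., 2020; Zhan et al., 2022).

The closest work to ours is that of Jia et al. (2024) on finite horizon policy evaluation. They merge the states that the function class cannot distinguish, and give upper and lower bounds in terms of the coverage of the merged chain. The two bounds differ by polynomial factors.

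These works analyze particular assumptions. They do not say what every successful assumption must provide, and a recent paper still lists the minimal representation condition as unknown (*Closing the Horizon Gaps*, 2026). We address this by letting the assumption be an arbitrary set of transition kernels.

Our estimator is of the weighted residual type (Xie & Jiang, 2020; Uehara et al., 2020; Zanette & Wainwright, 2022). The contributions are the choice of its weights and the converse theorems. Several tools are borrowed:

- Testing convex hypotheses through their closest points is classical (Le Cam, 1986; Goldenshluger et al., 2015).
- The lower bounds use the second moment method (Ingster & Suslina, 2003) and Assouad's argument (see Tsybakov, 2009).
- Passing from pairwise correlations to a small set of tests is familiar from statistical query complexity (Feldman, 2017).
- Concealing a value in randomly assigned state types follows Foster et al. (2022) and Jia et al. (2024).

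## 2. Outline of the Estimator, Results

The data are $N$ independent triples $(Z_i,R_i,Y_i)$. The state-action pair $Z_i$ is drawn from a distribution $\mu$, and the MDP generates the reward $R_i$ and the next state $Y_i$. We are given a class $\mathcal F$ of at most $K$ candidates for the optimal action-value function $Q^*$, and a family $\mathcal P$ that contains the true kernel.

Fix a finite set $\mathcal W$ of unit vectors of $L^2(\mu)$ and a confidence level $\delta\in(0,1)$. Split the data into $\lceil 8\ln(K|\mathcal W|/\delta)\rceil$ equal groups, discarding any remainder. Let $m(w,f)$ be a median of the group averages of

$$w(Z_i)\Big(f(Z_i)-R_i-\gamma\max_a f(Y_i,a)\Big).$$

If the groups are empty, put $m(w,f)=0$. The estimate is

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \max_{w\in\mathcal W}|m(w,f)|. \tag{2.1}$$

Completeness supplies a small set of functions that *contains* the Bellman residuals. For (2.1) to work, it is enough that $\mathcal W$ *correlates* with them. Theorem 5.1 shows that this weaker property is necessary for every estimator, on finite state spaces and under the overlap assumption A3 below.

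Theorems 5.2 and 5.3 show when such weights exist without a second function class. They use a modulus $\kappa_{\mathcal P}(t)$, which measures the largest value error that a Bellman residual of size $t$ can cause. With $t$ of order $\sqrt{\ln K/N}$, the minimax error in the labelled model of Section 5 is, again under A3, of order

$$\kappa_{\mathcal P}(t)\ \text{ with completeness},\qquad \kappa_{\operatorname{conv}\mathcal P}(t)\ \text{ without it}.$$

This explains the different roles of A1 and A2. The first is a convex constraint on the kernel and the second is not.

## 3. Preliminaries

Let $\mathcal X$ be a measurable state space, $\mathcal A$ a finite action set and $\mathcal Z=\mathcal X\times\mathcal A$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. An MDP assigns to each $z\in\mathcal Z$ a joint law of the reward and the next state, which may be dependent. We write $r(z)$ for the mean reward and $P(\cdot|z)$ for the kernel. Functions are measurable, and policies are deterministic maps from $\mathcal X$ to $\mathcal A$.

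Put $\bar f(x)=\max_a f(x,a)$ and $(Pv)(z)=\int v(y)P(dy|z)$. The Bellman operator is $Tf=r+\gamma P\bar f$, and $Q^*$ is its unique bounded fixed point. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a state distribution $\nu$ we measure errors by

$$|f|_\nu=\int\max_a|f(x,a)|\,\nu(dx).$$

The initial distribution is $\rho$. Estimators may depend on $\mu,\rho,\gamma,\mathcal F$ and $\mathcal P$. The following is assumed throughout.

**Assumption A0** [Bounds]. The function $Q^*$ and the members of $\mathcal F$ take values in $[-1,1]$, and $|\mathcal F|\le K$ with $K\ge2$. Rewards lie in $[-R_{\max},R_{\max}]$ for a known $R_{\max}\ge8$.

Any MDP with bounded rewards takes this form after rescaling. In the lower bounds, the estimator must cope with all rewards that A0 and realizability allow.

The approximation error of the class is

$$E(\mathcal F)=\min_{f\in\mathcal F}\|f-Tf\|.$$

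We denote a minimizer by $f^\circ$, and take $f^\circ=Q^*$ when $Q^*\in\mathcal F$. Unlike the worst-case error of approximating $T\mathcal F$ by $\mathcal F$, this quantity cannot grow when the class is enlarged.

The difference of two Bellman residuals is

$$b_P(f,f')=(f-Tf)-(f'-Tf')=f-f'-\gamma P(\bar f-\bar f').$$

It does not involve the rewards, and it is affine in $P$.

For $g\ge0$, let $U_{P,g}:\mathcal Z\to[0,1]$ be the fixed point of the monotone contraction $u\mapsto\min\{1,g+\gamma P\bar u\}$. The *coverage modulus* of a family $\mathcal Q$ of kernels is

$$\kappa_{\mathcal Q}(t;\nu)=\sup\big\{|U_{P,g}|_\nu:\ P\in\mathcal Q,\ g\ge0,\ \|g\|\le t\big\}.$$

We omit $\nu$ when $\nu=\rho$. The set of finite convex combinations of members of $\mathcal Q$ is $\operatorname{conv}\mathcal Q$. Finally, $\omega_\nu^{\pi,P}$ is the normalized discounted state-action distribution of the policy $\pi$ started from $\nu$.

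**Lemma 3.1.**

*(a) If $0\le u\le1$ and $u\le g+\gamma P\bar u$, then $u\le U_{P,g}$.*

*(b) The modulus is nondecreasing, and $\kappa_{\mathcal Q}(\lambda t;\nu)\le\lambda\kappa_{\mathcal Q}(t;\nu)$ for $\lambda\ge1$.*

*(c) If $I=\max_\pi\int\min(g,1)\,d\omega_\nu^{\pi,P}$, then $I\le|U_{P,g}|_\nu\le HI$.*

*(d) If $f,f'$ are bounded by $1$, then $|f-f'|_\nu\le2\kappa_{\{P\}}(\|b_P(f,f')\|/2;\nu)$ for every kernel $P$.*

By (c), $\kappa_{\mathcal Q}(t)\le H\sqrt C\,t$ whenever all the distributions $\omega_\rho^{\pi,P}$ with $P\in\mathcal Q$ are bounded by $C\mu$.

## 4. Testing the Bellman Equation

The only concentration result that we need is the following.

**Lemma 4.1.** *Let $\Delta=18R_{\max}\sqrt{\ln(K|\mathcal W|/\delta)/N}$ and let $P$ be the true kernel. With probability at least $1-\delta$, the estimate (2.1) satisfies*

$$|\langle w,b_P(\hat f,f^\circ)\rangle|\le2E(\mathcal F)+2\Delta\qquad\text{for all }w\in\mathcal W.$$

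A wrong candidate is thus rejected as soon as one weight detects its residual. Let dist be any pseudometric on functions that does not depend on the unknown MDP. Examples are $|f-f'|_\rho$ and $|\int(\bar f-\bar f')\,d\rho|$.

**Definition** [Weak completeness]. A set $\mathcal W$ of unit vectors is an $(\epsilon,\eta)$-*detector* for $(\mathcal F,\mathcal P)$ if, for every $P\in\mathcal P$ and all $f,f'\in\mathcal F$ with $\operatorname{dist}(f,f')>\epsilon$, some $w\in\mathcal W$ satisfies

$$\langle w,b_P(f,f')\rangle\ge\eta .$$

The next lemma describes the kernels that a single weight can handle. Put

$$D_{\mathcal Q}(f,f')=\inf_{P\in\operatorname{conv}\mathcal Q}\|b_P(f,f')\|.$$

**Lemma 4.2.** *Let $\eta>0$. A unit vector $w$ with $\langle w,b_P(f,f')\rangle\ge\eta$ for all $P\in\mathcal Q$ exists if and only if $D_{\mathcal Q}(f,f')\ge\eta$. In that case one can take the normalized element of least norm in the closed convex hull of $\{b_P(f,f'):P\in\mathcal Q\}$.*

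We call this vector the *least-norm weight* of the pair $(f,f')$ for $\mathcal Q$. Weak completeness therefore has a geometric meaning. For each distant pair, $\mathcal P$ must split into a limited number of parts, and no mixture of kernels from one part may make the two residuals nearly equal.

## 5. Main Results

Let $\mu_{\mathcal X}$ be the state marginal of $\mu$. For reference we recall the coverage conditions of Szepesvári and Munos (2005), the second in its uniform form. Our general theorems require neither.

**Assumption A1** [One-step coverage]. $P(\cdot|z)\le C\mu_{\mathcal X}$ for all $z$.

**Assumption A2** [Coverage of future states]. $\rho P^{\pi_1}\cdots P^{\pi_m}\le C\mu_{\mathcal X}$ for all $m\ge0$ and all policies $\pi_1,\dots,\pi_m$.

The converse results use the following condition.

**Assumption A3** [Overlap]. There are a kernel $P_0$ and a number $\beta\in[4/R_{\max},1/2]$ such that $P(\cdot|z)\ge\beta P_0(\cdot|z)$ for all $P\in\mathcal P$ and all $z$.

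For example, if every system in the family stalls, terminates or restarts in a common way with probability $\beta\le 1/2$, then A3 holds provided that $R_{\max}\ge4/\beta$. Some such condition is needed, since in a deterministic system one transition reveals $b_P(f,f')(Z_i)$ exactly.

**Theorem 5.1** (Weak completeness is necessary and sufficient).

*(i) Let $\mathcal W$ be a finite $(\epsilon,\eta)$-detector for $(\mathcal F,\mathcal P)$. Suppose that $P\in\mathcal P$, $E(\mathcal F)\le\eta/4$ and*

$$N>(72R_{\max}/\eta)^2\ln(K|\mathcal W|/\delta).$$

*Then (2.1) satisfies $\operatorname{dist}(\hat f,f^\circ)\le\epsilon$ with probability at least $1-\delta$.*

*(ii) Let $\mathcal X$ be finite and let A3 hold. Suppose that some estimator with $N$ samples is within distance $\epsilon$ of $Q^*$ with probability at least $7/8$, in every MDP with $P\in\mathcal P$ and $Q^*\in\mathcal F$. Then $(\mathcal F,\mathcal P)$ has a $(2\epsilon,1/(2N))$-detector with*

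$$\ln|\mathcal W|\le2\ln K+13N\ln(2|\mathcal Z|).$$

Under the hypotheses of (ii), the estimator (2.1) therefore reaches accuracy $2\epsilon$ with

$$O\Big(R_{\max}^2N^2\big(N\ln(2|\mathcal Z|)+\ln(K/\delta)\big)\Big)$$

samples. The original estimator may fit models, compare samples with one another, or exploit $\mathcal P$ in any other way. Weights chosen before seeing the data match it at polynomial cost. For states described by $d$ bits, the dependence on $d$ is linear.

The next result uses one weight per pair and holds on any state space.

**Theorem 5.2.** *Let $\mathcal W$ consist of the least-norm weights for $\mathcal P$ of all pairs in $\mathcal F$ with $D_{\mathcal P}(f,f')>0$. If $P\in\mathcal P$, then with probability at least $1-\delta$, simultaneously for all state distributions $\nu$,*

$$|\hat f-Q^*|_\nu\le4\,\kappa_{\operatorname{conv}\mathcal P}(s;\nu),\qquad s=E(\mathcal F)+18R_{\max}\sqrt{\frac{\ln(K^3/\delta)}N}.$$

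On a small state space this bound can be loose, because the kernel itself can be learned. We show that it is sharp once the states carry additional information that the estimator cannot interpret.

Attach to each state a *label* $\ell\in[0,1)$ that never changes. Let $\mathcal P^\sharp$ consist of the kernels on $\mathcal X\times[0,1)$ that move $x$ according to some $P_\ell\in\mathcal P$, where $\ell\mapsto P_\ell$ is a step function. Multiply $\mu$ and $\rho$ by the uniform distribution of the label. Each trajectory then runs under a single member of $\mathcal P$. In particular, if all members of $\mathcal P$ satisfy A2, then so do those of $\mathcal P^\sharp$, with the same constant.

Define $\epsilon_{\rm real}(N,K)$ as the infimum of the numbers $\epsilon$ with the following property. For every class $\mathcal F$ of at most $K$ functions on the labelled space, some estimator with $N$ samples achieves $|\hat f-Q^*|_\rho\le\epsilon$ with probability at least $7/8$, in every MDP with kernel in $\mathcal P^\sharp$ and $Q^*\in\mathcal F$.

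Define $\epsilon_{\rm comp}(N,K)$ in the same way, except that the estimator also receives a class $\mathcal G$ of at most $K^2$ bounded functions and is promised that $T\mathcal F\subset\mathcal G$. This is completeness in its two-class form. Clearly $\epsilon_{\rm comp}\le\epsilon_{\rm real}$.

**Theorem 5.3** (Minimax error). *Let $\mathcal P$ be any nonempty family of kernels and let $t=R_{\max}\sqrt{\ln K/N}$. Then*

$$\tfrac1{23}\,\kappa_{\mathcal P}(t)\le\epsilon_{\rm comp}(N,K)\le100\,\kappa_{\mathcal P}(t),$$

$$\tfrac{\sqrt\beta}{16}\,\kappa_{\operatorname{conv}\mathcal P}(t)\le\epsilon_{\rm real}(N,K)\le100\,\kappa_{\operatorname{conv}\mathcal P}(t).$$

*The lower bound on $\epsilon_{\rm real}$ assumes A3. The other three bounds do not.*

For a convex family, two-class completeness thus improves the minimax error by at most an absolute constant factor. For other families we obtain an exact criterion for the usual statistical rate.

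**Corollary 5.4.** *Under A3, for each fixed $K$, we have $\epsilon_{\rm real}(N,K)=O(N^{-1/2})$ if and only if the distributions $\omega_\rho^{\pi,P}$, over all $\pi$ and all $P\in\operatorname{conv}\mathcal P$, have $\mu$-densities that are bounded in $L^2(\mu)$.*

### 5.1. Greedy Policies

Convex families arise naturally from invariant sets of distributions. Write $V^*$ for the optimal value function and $V^\pi$ for the value function of $\pi$.

**Corollary 5.5.** *Let $\mu$ choose actions uniformly. Let $\mathcal D$ be a known convex set of state distributions that contains $\rho$, and whose members satisfy $\int(d\nu/d\mu_{\mathcal X})^2d\mu_{\mathcal X}\le C$. Let $\mathcal P$ consist of the kernels with $\nu P^\pi\in\mathcal D$ for all $\nu\in\mathcal D$ and all $\pi$. If the true kernel is in $\mathcal P$, then with probability at least $1-\delta$ a greedy policy $\hat\pi$ of the estimate in Theorem 5.2 satisfies*

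$$\int(V^*-V^{\hat\pi})\,d\rho\le8H^2\sqrt{C|\mathcal A|}\;s.$$

Our lower bounds are stated for value estimation. Section 8.6 shows that adding one initial decision turns those of Theorem 5.3 into lower bounds on the loss of a policy.

### 5.2. Approximation Power

For an infinite class that contains $Q^*$, take $\mathcal F$ to be an $\alpha$-cover in the supremum norm. Then $E(\mathcal F)\le2\alpha$, and $K$ is a covering number.

Suppose, for example, that $Q^*$ lies in a Hölder ball of smoothness $p$ on $[0,1]^d$. Then $\ln K=O(\alpha^{-d/p})$, and Corollary 5.5 gives a loss of order $N^{-p/(2p+d)}$. This is the rate of nonparametric regression, and it requires no smoothness of the Bellman backups of other functions.

## 6. Examples

In this section $\rho=\mu_{\mathcal X}$ and $\mu$ chooses actions uniformly.

**Exogenous inputs.** Let $\mathcal X=\mathcal S\times\Xi$ with $\mathcal S$ finite. Suppose that the second coordinate evolves on its own and preserves a distribution $\psi$, and let $\mu_{\mathcal X}$ be the product of the uniform distribution and $\psi$. The distributions with second marginal $\psi$ form an invariant convex set. Corollary 5.5 therefore holds with $C=|\mathcal S|$, however large $\Xi$ is and however slowly the input mixes.

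**High-dimensional noisy systems.** Let $\|\cdot\|_q$ be the norm of $L^q(\mu_{\mathcal X})$.

**Proposition 6.1.** *(i) Suppose that $\|P^\pi v\|_q\le\Lambda\|v\|_2$ for some $q>2$, all $\pi$ and all $v\ge0$. Then Corollary 5.5 applies with any $C\ge\Lambda^{2q/(q-2)}$, where $\mathcal D$ is the set of all distributions that satisfy its density bound.*

*(ii) Let $\mu_{\mathcal X}$ be the standard Gaussian distribution on $\mathbb R^d$, and let the next state be*

$$Y=\sqrt{1-h}\,\Phi(x)+h\,c(x,a)+\sqrt h\,\xi,\qquad\xi\sim\mu_{\mathcal X},\quad0<h<1.$$

*Here $\Phi$ is an unknown map that preserves $\mu_{\mathcal X}$, and $c$ is an unknown function with Euclidean norm at most $B$. Then Corollary 5.5 applies with $C=e^{8B^2}$, for every $d$ and $h$.*

Assumption A1 corresponds to the endpoint $q=\infty$ of (i). In (ii), any constant in A1 would be at least $h^{-d/2}$. Realizability is nevertheless sufficient, and the dimension affects the bound only through the function class.

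**Assumption A2 alone.** Under A2 the inequality in Proposition 6.1(i) holds with $q=2$. This endpoint behaves very differently.

**Proposition 6.2.** *Let $\gamma\ge1/2$, $C\ge3$ and $\theta=\ln(1/\gamma)/\ln C$.*

*(i) If every member of $\mathcal P$ satisfies A2, then $\kappa_{\operatorname{conv}\mathcal P}(t)\le2H(\sqrt{|\mathcal A|}\,t)^\theta$.*

*(ii) There is a family of two kernels that satisfies A2, and A3 with $\beta=1/2$, for which $\kappa_{\operatorname{conv}\mathcal P}(t)\ge t^{13\theta}/16$ for all $t\le1$.*

By Theorem 5.3, the worst-case rate under A2 with $\rho=\mu_{\mathcal X}$ and realizability is $N^{-\Theta(\theta)}$. Already for $C=3$, $K=2$ and $R_{\max}=8$, a small constant error requires $e^{\Omega(H)}$ samples. Neither kernel in (ii) can concentrate the state, but their average acts as a ratchet, much as in Parrondo's paradox (Harmer & Abbott, 1999).

## 7. Conclusions

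For overlapping kernels on a finite state space, any knowledge of the dynamics that makes $Q^*$ learnable must supply a small set of weights that correlate with the Bellman residuals. In the labelled model, again under overlap, the cost of giving up completeness is the passage from a family of kernels to its convex hull.

Several questions remain. We do not know the best exponent in Theorem 5.1(ii). The estimator enumerates $\mathcal F$, and its weights may be hard to compute. Our converse results concern independent transitions, and they do not cover trajectories, adaptive sampling or additional prior knowledge of the rewards.

## 8. Appendix

If a weight set below is empty, $\hat f$ may be any member of $\mathcal F$, and Lemma 4.1 is vacuous.

### 8.1. Proof of Lemma 3.1

(a) The function $u$ lies below its image under the monotone contraction that defines $U_{P,g}$. Iterate.

(b) Monotonicity is clear. For the second claim, apply (a) to $U_{P,g}/\lambda$ and $g/\lambda$.

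(c) Let $Q$ be the optimal action-value function for the reward $\min(g,1)$, so that $|Q|_\nu=HI$. From $U_{P,g}\le\min(g,1)+\gamma P\bar U_{P,g}$ we get $U_{P,g}\le Q$ by iteration. Part (a) gives $Q/H\le U_{P,g}$.

(d) The function $u=|f-f'|/2$ takes values in $[0,1]$, and $|\bar f-\bar f'|\le2\bar u$. Hence $u\le|b_P(f,f')|/2+\gamma P\bar u$, and (a) applies. □

### 8.2. Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Put $L=\ln(K|\mathcal W|/\delta)$ and $n=\lceil8L\rceil\le10L$. We claim that with probability at least $1-\delta$,

$$|m(w,f)-\langle w,f-Tf\rangle|\le\Delta\quad\text{for all }w\in\mathcal W,\ f\in\mathcal F. \tag{8.1}$$

If $N<n$, this holds because $m=0$ and $\|f-Tf\|\le2R_{\max}\le\Delta$.

Otherwise each group has at least $N/(2n)$ members. Each averaged term has mean $\langle w,f-Tf\rangle$ and variance at most $4R_{\max}^2$. By Chebyshev's inequality, a group average deviates by more than $4R_{\max}\sqrt{2n/N}\le\Delta$ with probability at most $1/4$. By Hoeffding's inequality, half or more of the groups do so with probability at most $e^{-n/8}\le e^{-L}$. A union bound gives (8.1).

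On this event,

$$\max_w|m(w,\hat f)|\le\max_w|m(w,f^\circ)|\le E(\mathcal F)+\Delta.$$

Thus $|\langle w,\hat f-T\hat f\rangle|\le E(\mathcal F)+2\Delta$ for all $w$. Subtracting the residual of $f^\circ$ adds at most $E(\mathcal F)$. □

*Lemma 4.2.* Since $b_P$ is affine in $P$, the inequality $\langle w,b_P\rangle\ge\eta$ extends from $\mathcal Q$ to its convex hull, where it gives $\|b_P\|\ge\eta$. Conversely, the least-norm element $b^*$ has norm $D_{\mathcal Q}(f,f')$. By the projection theorem, $\langle b^*,b_P\rangle\ge\|b^*\|^2$ for all $P\in\mathcal Q$. □

### 8.3. Proof of Theorem 5.1

For (i), the hypotheses give $2E(\mathcal F)+2\Delta<\eta$. Lemma 4.1 and the definition of a detector then imply $\operatorname{dist}(\hat f,f^\circ)\le\epsilon$. We turn to (ii).

**Step 1: two MDPs for each kernel.** Let $f_0,f_1$ be bounded by $1$. Put

$$b_P=b_P(f_1,f_0),\qquad r_P=f_0-\gamma P\bar f_0,$$

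so that $|b_P|\le4$ and $|r_P|\le2$. Using A3, write $P=\beta P_0+(1-\beta)\tilde P$. For $\sigma\in\{0,1\}$, define an MDP $M_\sigma(P)$ with rewards in $\{-R_{\max},R_{\max}\}$ as follows.

- With probability $\beta$ the transition from $z$ is *marked*. The next state has law $P_0(\cdot|z)$, and the reward is drawn independently with mean $\sigma b_P(z)/\beta$.
- Otherwise the next state has law $\tilde P(\cdot|z)$, and the reward is drawn independently with mean $r_P(z)/(1-\beta)$.

Both means are at most $R_{\max}$ in absolute value. The kernel is $P$ and the mean reward is $r_P+\sigma b_P=f_\sigma-\gamma P\bar f_\sigma$. Hence $Q^*=f_\sigma$. We reveal the marks to the estimator, which can only help it.

For the rest of this proof, decrease $\beta$ to $4/R_{\max}$, and fix $f_0,f_1\in\mathcal F$ at distance greater than $2\epsilon$.

**Step 2: residuals must be correlated.** Let

$$S=(3|\mathcal Z|^2)^N,\qquad p_0=\frac1{128\,S^2\,2^N}.$$

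Let $\Theta\subset\mathcal P$ be finite and nonempty. We claim that for independent uniform $P,P'\in\Theta$,

$$\mathbb P\big(\langle b_P,b_{P'}\rangle>4/N\big)>p_0. \tag{8.2}$$

Let $\mathbf P_\sigma$ be the law of the data from $M_\sigma(P)$, where $P$ is uniform on $\Theta$. The assumed estimator identifies $\sigma$ with error probability at most $1/8$. So the total variation distance between $\mathbf P_0$ and $\mathbf P_1$ is at least $3/4$.

Let $e$ record which samples are marked, together with all unmarked triples. It takes at most $S$ values, and the joint law of $(P,e)$ does not depend on $\sigma$. Call a value of $e$ *typical* if its probability is at least $1/(8S)$. The other values have total probability at most $1/8$. By Bayes' rule, the posterior of $P$ given a typical $e$ is at most $8S$ times its prior.

Fix a typical $e$, with $n\le N$ marked samples. Given $P$ and $e$, the marked triples are independent, with $Z_i\sim\mu$ and $Y_i\sim P_0(\cdot|Z_i)$. When $\sigma=0$ their rewards have uniform signs, whatever $P$ is. The likelihood ratio of $\sigma=1$ to $\sigma=0$ is

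$$L_P=\prod_{i\text{ marked}}\Big(1+\operatorname{sign}(R_i)\frac{b_P(Z_i)}4\Big).$$

Under $\sigma=0$, the mean of $L_PL_{P'}$ is $(1+\langle b_P,b_{P'}\rangle/16)^n$. The $\chi^2$-divergence of $\mathbf P_1(\cdot|e)$ from $\mathbf P_0(\cdot|e)$ therefore satisfies

$$1+\chi^2=\mathbb E\Big[\big(1+\langle b_P,b_{P'}\rangle/16\big)^n\Big],$$

where $P,P'$ are independent draws from the posterior. The base of the power lies in $[0,2]$. If (8.2) fails, then

$$1+\chi^2\le e^{1/4}+(8S)^2p_0\,2^N<2.$$

The conditional total variation distance is then at most $\sqrt{\chi^2}/2\le1/2$. Averaging over $e$ bounds the distance between $\mathbf P_0$ and $\mathbf P_1$ by $5/8$. This contradiction proves (8.2).

**Step 3: covering.** Divide $[-4,4]^{\mathcal Z}$ into cubes of side $1/(2N)$. For each cube that contains some $b_P$, choose one such $P$. This gives a set $\Theta_0\subset\mathcal P$ of at most $(17N)^{|\mathcal Z|}$ kernels.

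Let $\Theta\subset\Theta_0$ be nonempty. By (8.2), some $P'\in\Theta$ satisfies $\langle b_P,b_{P'}\rangle>4/N$ for more than a fraction $p_0$ of the $P\in\Theta$. Since $\|b_{P'}\|\le4$, the weight $w=b_{P'}/\|b_{P'}\|$ satisfies $\langle w,b_P\rangle>1/N$ for these kernels.

Start with $\Theta=\Theta_0$, remove these kernels, and repeat. The number of weights chosen is at most

$$1+\frac{\ln|\Theta_0|}{p_0}\le129\,|\mathcal Z|\ln(17N)\,(18|\mathcal Z|^4)^N\le(2|\mathcal Z|)^{13N}.$$

Every $b_P$ with $P\in\mathcal P$ is within $1/(2N)$ of its representative. It therefore has inner product at least $1/(2N)$ with one of the weights. Taking the union over at most $K^2$ ordered pairs completes the proof. □

### 8.4. Proof of Theorem 5.2

Since $|\mathcal W|\le K^2$, Lemmas 4.1 and 4.2 give $D_{\mathcal P}(\hat f,f^\circ)\le2s$ with probability at least $1-\delta$. For each $\lambda>1$ there is then a kernel $P'\in\operatorname{conv}\mathcal P$ with $\|b_{P'}(\hat f,f^\circ)\|\le2\lambda s$. Apply Lemma 3.1(d) and (b), and let $\lambda\downarrow1$. For all $\nu$ we obtain

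$$|\hat f-f^\circ|_\nu\le2\kappa_{\operatorname{conv}\mathcal P}(s;\nu). \tag{8.3}$$

For the true kernel, $b_P(f^\circ,Q^*)=f^\circ-Tf^\circ$, which has norm at most $s$. Lemma 3.1(d) bounds $|f^\circ-Q^*|_\nu$ by the right side of (8.3) as well. □

### 8.5. Proof of Theorem 5.3

**Upper bounds.** We first show that for any family $\mathcal Q$ and all $s,t>0$,

$$\kappa_{\mathcal Q^\sharp}(s)\le(1+s/t)\,\kappa_{\mathcal Q}(t). \tag{8.4}$$

The equation for $U_{P,g}$ separates over labels. Let $s_\ell$ be the norm of the section of $g$ at label $\ell$. By Lemma 3.1(b), that label contributes at most $\kappa_{\mathcal Q}(s_\ell)\le(1+s_\ell/t)\kappa_{\mathcal Q}(t)$. Since $\int s_\ell\,d\ell\le\|g\|$, (8.4) follows.

For $\epsilon_{\rm real}$, apply (8.3) to $\mathcal P^\sharp$ with $\delta=1/8$ and $f^\circ=Q^*$. Here $s\le45t$, because $\ln(8K^3)\le6\ln K$. Moreover $\operatorname{conv}(\mathcal P^\sharp)\subset(\operatorname{conv}\mathcal P)^\sharp$. By (8.4), the error is at most $92\kappa_{\operatorname{conv}\mathcal P}(t)$.

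For $\epsilon_{\rm comp}$, use as weights the normalized nonzero differences $f-g$ with $f\in\mathcal F$ and $g\in\mathcal G$. There are at most $K^3$ of them, so $\Delta\le48t$. The function $b_P(\hat f,Q^*)=\hat f-T\hat f$ is itself such a difference. Lemma 4.1 therefore bounds its norm by $2\Delta$. By Lemma 3.1(d) and (8.4), the error is at most $98\kappa_{\mathcal P}(t)$.

**Lower bound on $\epsilon_{\rm real}$.** Put $J=\lfloor\log_2K\rfloor$ and

$$t_0=R_{\max}\sqrt{\frac{\beta J}{2N}}\ \ge\ \frac{\sqrt\beta}2\,t.$$

Fix $P'=\sum_{i\ge1}\lambda_iP_i\in\operatorname{conv}\mathcal P$ and $g\ge0$ with $\|g\|\le t_0$. Let $u=U_{P',g}$ and $D=|u|_\rho$. We may assume $D>0$. The function $b=b_{P'}(u,0)=u-\gamma P'\bar u$ satisfies $0\le b\le g$, so $\|b\|\le t_0$.

Divide the labels into $J$ equal blocks, and divide each block into $n$ equal cells. For $\sigma\in\{0,1\}^J$, let $f_\sigma$ equal $\sigma_ju$ on block $j$. These at most $K$ functions form $\mathcal F$.

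Give each cell an independent index $i$ with law $(\lambda_i)$. On a cell of block $j$ with index $i$, run the MDP $M_{\sigma_j}(P_i)$ from Step 1 of Section 8.3. Here we use $f_0=0$, $f_1=u$ and the given $\beta$. The resulting kernel belongs to $\mathcal P^\sharp$, and $Q^*=f_\sigma$ for every assignment of indices.

Consider also the *ideal* experiment, in which a fresh index is drawn for each sample. The two experiments can be coupled so that they agree unless two samples fall in the same cell. This has probability at most $N^2/(Jn)$.

In the ideal experiment the samples are independent. The law of an unmarked sample does not depend on $\sigma$, since $r_{P_i}=0$. A marked sample in block $j$ has its next state drawn from $P_0$. Independently of that, its reward has mean

$$\frac{\sigma_j}{\beta}\sum_i\lambda_i\,b_{P_i}(u,0)=\frac{\sigma_j\,b}{\beta}.$$

Bound the Kullback-Leibler divergence of each sample by its $\chi^2$-divergence. With the other bits fixed, the divergence of the data under $\sigma_j=1$ from the data under $\sigma_j=0$ is at most

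$$N\,\frac\beta J\,\frac{\|b\|^2}{\beta^2R_{\max}^2}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$.

For any estimate $\hat f$, let $L_j(\sigma_j)$ be the contribution of block $j$ to $|\hat f-f_\sigma|_\rho$, truncated at $D/J$. The triangle inequality gives $L_j(0)+L_j(1)\ge D/J$. Hence, for uniform $\sigma$, the mean of $L_j(\sigma_j)$ is at least $D/(4J)$.

The sum of these losses is at most $D$ and has mean at least $D/4$. It therefore exceeds $D/8$ with probability at least $1/7$. For large $n$, the corresponding probability in the actual experiment is greater than $1/8$. The same is then true for some fixed $\sigma$ and some fixed assignment of indices.

Taking the supremum over $P'$ and $g$, and using Lemma 3.1(b), we get

$$\epsilon_{\rm real}\ge\frac18\,\kappa_{\operatorname{conv}\mathcal P}(t_0)\ge\frac{\sqrt\beta}{16}\,\kappa_{\operatorname{conv}\mathcal P}(t).$$

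**Lower bound on $\epsilon_{\rm comp}$.** Apply the same construction to a single kernel $P\in\mathcal P$. The family $\{P\}$ satisfies A3 with $P_0=P$ and $\beta=1/2$. The construction now produces at most $K$ MDPs, so all their backups of $\mathcal F$ fit into one class $\mathcal G$ of size at most $K^2$. Take the supremum over $P$ and note that $16\sqrt2<23$. □

### 8.6. Proofs of the Corollaries

*Corollary 5.4.* If the densities have norm at most $L$, then Lemma 3.1(c) gives $\kappa_{\operatorname{conv}\mathcal P}(t)\le HLt$, and Theorem 5.3 gives the rate.

Conversely, suppose that the rate holds. By Theorem 5.3 there are a constant $L$ and a positive sequence $t_N\to0$ with $\kappa_{\operatorname{conv}\mathcal P}(t_N)\le Lt_N$. Let $\omega$ be one of the distributions in the statement. By Lemma 3.1(c), $\omega$ vanishes on $\mu$-null sets. For a bounded $g\ge0$ with $\|g\|>0$, apply that lemma to $t_Ng/\|g\|$, which is at most $1$ for large $N$. This gives $\int g\,d\omega\le L\|g\|$. Hence the density of $\omega$ has norm at most $L$. □

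*Corollary 5.5.* The family $\mathcal P$ is convex because $\mathcal D$ is. For $\nu\in\mathcal D$ and any policy $\pi$, the Cauchy-Schwarz inequality gives

$$\int g(x,\pi(x))\,\nu(dx)\le\sqrt{C|\mathcal A|}\,\|g\|.$$

By invariance and Lemma 3.1(c), $\kappa_{\mathcal P}(s;\nu)\le H\sqrt{C|\mathcal A|}\,s$ for all $\nu\in\mathcal D$. The distributions $\nu_m=\rho(P^{\hat\pi})^m$ belong to $\mathcal D$, and

$$\int(V^*-V^{\hat\pi})\,d\rho=\sum_{m\ge0}\gamma^m\!\int\big(V^*(x)-Q^*(x,\hat\pi(x))\big)\,\nu_m(dx)\le2\sum_{m\ge0}\gamma^m|\hat f-Q^*|_{\nu_m}.$$

Theorem 5.2 applies to all the $\nu_m$ at once. □

*From estimation to decisions.* Suppose that $|\mathcal A|\ge2$. In the construction of Section 8.5, add an entry state for each label, and start the process there with a uniform label. One action pays nothing and draws $x$ from $\rho$. The other actions pay $\gamma D/2$ and lead to an absorbing state with zero reward.

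These transitions carry no information about $\sigma$. On block $j$ the first action is worth $\gamma\sigma_jD$, so a wrong choice costs $\gamma D/2$. The argument of Section 8.5, with $\gamma D/2$ in place of $D$, now applies. For every algorithm there is one of these MDPs in which its policy loses more than $\gamma D/16$ with probability greater than $1/8$.

### 8.7. Proofs for Section 6

*Proposition 6.1.* (i) Let $\nu$ have density $p$, and let $q'$ be conjugate to $q$. By duality, interpolation and $\|p\|_1=1$, the density of $\nu P^\pi$ has $L^2$ norm at most

$$\Lambda\|p\|_{q'}\le\Lambda\|p\|_2^{2/q}.$$

The ball $\|p\|_2^2\le C$ is therefore invariant if $\Lambda C^{1/q}\le C^{1/2}$, which is the stated condition.

(ii) Let $(Gv)(x)=\mathbb E\,v(\sqrt{1-h}\,x+\sqrt h\,\xi)$ and put $\zeta=\sqrt h\,c(x,a)$. For $v\ge0$, a Gaussian change of measure and Hölder's inequality with exponents $3/2$ and $3$ give

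$$(Pv)(x,a)=\mathbb E\Big[v\big(\sqrt{1-h}\,\Phi(x)+\sqrt h\,\xi\big)\,e^{\zeta\cdot\xi-|\zeta|^2/2}\Big]\le e^{hB^2}\big(Gv^{3/2}\big)^{2/3}(\Phi(x)).$$

Nelson's (1973) inequality states that $\|G\varphi\|_{p_2}\le\|\varphi\|_{p_1}$ whenever $1<p_1\le p_2$ and $(1-h)(p_2-1)\le p_1-1$. Apply it to $\varphi=v^{3/2}$ with $p_1=4/3$ and $p_2=1+1/(3(1-h))$. Since $\Phi$ preserves $\mu_{\mathcal X}$, the hypothesis of (i) holds with

$$\Lambda=e^{hB^2},\qquad q=\frac{3p_2}2=\frac{4-3h}{2(1-h)}.$$

Finally, $q/(q-2)=(4-3h)/h$, so $\Lambda^{2q/(q-2)}\le e^{8B^2}$. □

*Proposition 6.2.* (i) The constraint $\mu_{\mathcal X}P^\pi\le C\mu_{\mathcal X}$ is convex. Under any kernel in the hull, the state distribution at time $m$ is thus at most $C^m\mu_{\mathcal X}$. By Lemma 3.1(c) and $\min(1,x)\le x^\theta$,

$$\kappa_{\operatorname{conv}\mathcal P}(t)\le\sum_{m\ge0}\gamma^m\min\big\{1,\sqrt{|\mathcal A|C^m}\,t\big\}\le\big(\sqrt{|\mathcal A|}\,t\big)^\theta\sum_{m\ge0}\gamma^{m/2}.$$

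The last sum is at most $2H$.

(ii) Let $\mathcal X=\{0,1,2,\dots\}$, $\lambda=C-1$ and $\mu_{\mathcal X}(x)=(1-1/\lambda)\lambda^{-x}$. Actions have no effect on transitions. Under the first kernel, each even state moves up by one with probability $1/2$, and in all other cases the state stays where it is. The second kernel does the same with the odd states.

Assumption A3 holds with $P_0$ the kernel that stays in place. Under either kernel a trajectory moves at most once. The mass at $x$ therefore never exceeds $(1+\lambda)\mu_{\mathcal X}(x)$, which is A2.

Under the average $P'$ of the two kernels, every state moves up with probability $1/4$. Let $g$ be the indicator of $\{x\ge k\}$, where $k=\lceil2\ln(1/t)/\ln\lambda\rceil$. Then $\|g\|=\lambda^{-k/2}\le t$. Substitution in the fixed point equation shows that

$$U_{P',g}(x,a)=\min\{1,\tau^{k-x}\},\qquad\tau=\frac\gamma{4-3\gamma}.$$

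Bernoulli's inequality gives $\tau\ge\gamma^4$. Hence

$$\kappa_{\operatorname{conv}\mathcal P}(t)\ge\gamma^{4k}\ge\gamma^4\,t^{8\ln(1/\gamma)/\ln\lambda}\ge t^{13\theta}/16,$$

where the last step uses $8\ln C\le13\ln(C-1)$ for $C\ge3$. □

## References

Antos, A., Szepesvári, C., & Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, *71*, 89–129.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *International Conference on Machine Learning*.

Chen, J., & Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *International Conference on Machine Learning*.

*Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation* (2026). arXiv:2612.22753.

Feldman, V. (2017). A general characterization of the statistical query complexity. *Conference on Learning Theory*.

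Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., & Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *Conference on Learning Theory*.

Goldenshluger, A., Juditsky, A., & Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, *9*, 1645–1712.

Harmer, G. P., & Abbott, D. (1999). Losing strategies can win by Parrondo's paradox. *Nature*, *402*, 864.

Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. Springer.

Jia, Z., Rakhlin, A., Sekhari, A., & Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *Conference on Learning Theory*.

Le Cam, L. (1986). *Asymptotic methods in statistical decision theory*. Springer.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, *12*, 211–227.

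Szepesvári, C., & Munos, R. (2005). Finite time bounds for sampling based fitted value iteration. *International Conference on Machine Learning*.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Uehara, M., Huang, J., & Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *International Conference on Machine Learning*.

Xie, T., & Jiang, N. (2020). Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. *Conference on Uncertainty in Artificial Intelligence*.

Xie, T., & Jiang, N. (2021). Batch value-function approximation with only realizability. *International Conference on Machine Learning*.

Zanette, A., & Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. *Advances in Neural Information Processing Systems*.

Zhan, W., Huang, B., Huang, A., Jiang, N., & Lee, J. D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *Conference on Learning Theory*.
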